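\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{E}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\NP}{\mathsf{NP}}

\title{Minimax Prediction Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial meta-learning looks for an optimal prediction procedure by numerically solving a game between Nature and the Predictor. We determine the computational complexity of this game. In Gaussian linear regression, and already in the normal means problem, approximating the minimax risk over a convex polytope given by its inequalities is $\PSPACE$-complete. If one sparsity constraint is added, it is $\PSPACE$-hard to approximate the minimax risk even within a polynomial factor. This remains so when the model is closed under permutations, shifts, and rescalings. Bayes risks, in contrast, can be approximated within the polynomial hierarchy. It follows that, unless this hierarchy equals $\PSPACE$, there are explicit models in which every prior with a polynomial-size generator is far from least favorable, and models in which every polynomial-size estimator is far from minimax, even if it can call an oracle for Bayesian computation. The proof uses one draw of Gaussian noise to enforce the order of play in an interactive proof with polynomially many rounds.
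\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}

Suppose that $n$ independent copies of a feature--outcome pair $(X,Y)\sim P$ form a data set $D$. A prediction procedure $T$ turns $D$ into an estimate of the regression function $\mu_P$, and its risk is
\[
R(T,P):=\sigma_P^{-2}\,\E_P\int [T(D)(x_0)-\mu_P(x_0)]^2\,dP_X(x_0),
\]
where $\sigma_P^2$ is the error variance. Luedtke, Chung, and Sofrygin \cite{LCS} proposed to learn minimax and $\Gamma$-minimax procedures by adversarial Monte Carlo meta-learning (AMC), in which a network representing $T$ is trained against a generator network representing Nature's prior. Behind this proposal lies a basic question. Given a complete description of a model, can its minimax problem be solved by machine? If Bayesian computation and nonconvex optimization were free, would that be enough?

We study the question for linear models with polyhedral and sparsity constraints, which is the form of the first example in \cite{LCS}. An \emph{instance} is a nonempty set
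\begin{equation}\label{eq:instance}
\Theta=\{\theta\in[-\rho,\rho]^p: A\theta\le b,\ \|\theta\|_0\le s\},
\end{equation}
specified by rational $A,b$ and integers $\rho,s$. We call the instance \emph{convex} if $s=p$. Let $\mathcal P_n(\Theta)$ be the model
\[
X\sim N(0,I_p),\qquad Y\mid X\sim N(n^{-1/2}\theta^\top X,1),\qquad \theta\in\Theta .
\]
Let $\mathcal P_n^{\rm inv}(\Theta)$ be its closure under permutations of the features and under shifts and positive rescalings of each feature and of the outcome. The collection of all priors on $\mathcal P_n^{\rm inv}(\Theta)$ satisfies conditions P1--P4 of \cite{LCS}. The rescaled minimax risks are
\[
V_n(\Theta):=n\inf_T\sup_{P\in\mathcal P_n(\Theta)}R(T,P),\qquad
V_n^{\rm inv}(\Theta):=n\inf_T\sup_{P\in\mathcal P^{\rm inv}_n(\Theta)}R(T,P).
\]
We also consider the normal means problem, whose minimax risk is
\[
V(\Theta):=\inf_T\sup_{\theta\in\Theta}\E\|T(\theta+W)-\theta\|^2,\qquad W\sim N(0,I_p).
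\]
All infima are over measurable estimators, with no computational restriction. The integers $\rho$ and $n$ are written in unary, and $N$ denotes the length of the input $(A,b,\rho,s,n)$.

\subsection{Overview of the Strategy and Contributions}

Problems complete for polynomial space usually involve a long alternation of moves. In a statistical game each player moves once. Our main task is to recover the alternation from this single exchange.

We require Nature's parameter to encode accepting transcripts of an interactive proof for a quantified Boolean formula. If the formula is true, Nature can draw transcripts in which the verifier's challenges are uniformly random. If it is false, every accepting transcript has challenges that can be partly predicted from their past. We arrange for the Gaussian noise to reveal a prefix of each transcript, of a length that Nature cannot foresee. The Predictor therefore learns slightly more when the formula is false. Secret sharing, followed by a code operated at its decoding threshold, turns this slight advantage into a polynomial ratio of risks.

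The contributions are as follows.
\begin{itemize}[itemsep=0em,leftmargin=*]
\item Section~\ref{sec:char} characterizes the complexity of the minimax risk.
\item Section~\ref{sec:amc} shows that near-optimal strategies need not have short descriptions, which limits AMC however it is trained.
\item Section~\ref{sec:models} constructs the Gaussian models behind these results.
\end{itemize}
Proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:ext} discusses extensions and limitations. Appendix~\ref{app:review} states the results that we import from complexity theory.

\subsection{Related Works}

Numerical construction of minimax rules goes back to Nelson \cite{Nelson} and Kempthorne \cite{Kempthorne}. Owhadi and Scovel \cite{OS} argued for automating Wald's decision theory, and AMC \cite{LCSS,LCS} is a general attempt to do so. Later works gave convergence guarantees in terms of optimization oracles or discretizations of the model \cite{Gupta,QL,AF}. These guarantees leave open the complexity of the problem in terms of the length of the model's description.

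Some normal means problems are tractable up to a constant factor, including estimation over orthosymmetric quadratically convex sets \cite{DLM}. For general bounded convex sets, Neykov \cite{Neykov} characterized the rate by local entropy. On the negative side, computational lower bounds such as that of \cite{ZWJ} for sparse regression show that an optimal estimator may have to solve a hard search problem. Liu \cite{Liu} gives hardness results for Bayesian decisions under a fixed prior. Search problems and approximate Bayesian computation are solved by oracles in the polynomial hierarchy $\PH$. The obstruction found here survives all such oracles. To our knowledge, no $\PSPACE$-hardness result was known for the minimax risk of a nonsequential Gaussian model.

The closest results come from complexity theory. Games against Nature with many rounds are $\PSPACE$-complete \cite{Papa}, whereas the value of a succinct matrix game can be approximated in $\PH$ \cite{FIKU}. Feige and Kilian \cite{FK} showed that one-round refereed games capture $\PSPACE$; see also \cite{GW}. Their referee is a specially designed randomized algorithm that questions both players privately. In our setting nobody questions Nature, the referee only adds Gaussian noise, and the payoff is squared error. Our upper bound is essentially theirs. Our contribution is the matching lower bound in this restricted setting.

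Several ingredients of the reduction are borrowed. We use the interactive proof of Shamir and Shen \cite{Shamir,Shen}, through the property now called round-by-round soundness \cite{CCH}. Building erasure-like primitives from noisy channels is a theme in cryptography \cite{CK,GIKOS}. The threshold behavior of nearly orthogonal Gaussian signals is an all-or-nothing phenomenon \cite{NZ}. We also use the leftover hash lemma \cite{ILL} and Reed--Solomon secret sharing \cite{MS}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, $\oplus$ for bitwise addition, and $\mathbb F_q$ for the field with $q$ elements. Logarithms are natural. Total variation is abbreviated TV. The Bayes risk of a prior means the risk of its Bayes estimator. The letter $\varphi$ denotes a fully quantified Boolean formula; deciding whether $\varphi$ is true is $\PSPACE$-complete.

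We often use the following fact without comment. If the target lies in a ball of radius $\varrho$, then estimators may be projected onto that ball, and a change of $\eta$ in TV in the law of the data then changes each risk by at most $4\varrho^2\eta$.

\section{Characterization of the Complexity of Minimax Risk}\label{sec:char}

\subsection{Hardness of Approximation}

The first result shows that even the order of magnitude of the minimax risk is hard to determine.

\begin{theorem}\label{thm:sparse}
Fix $\varepsilon\in(0,1)$. There are $c>0$ and a deterministic polynomial-time map from formulas $\varphi$ to instances $\Theta$, sample sizes $n$, and numbers $\kappa\ge N^c$ with the following properties.
\begin{enumerate}[(a),itemsep=0em]
\item If $\varphi$ is false, then $V(\Theta)$, $V_n(\Theta)$, and $V_n^{\rm inv}(\Theta)$ are at most $\kappa$.
\item If $\varphi$ is true, then all three are at least $\kappa^{2-\varepsilon}$.
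\end{enumerate}
\end{theorem}

The statement about $V_n^{\rm inv}$ shows that the symmetries exploited in \cite{LCS} do not remove the difficulty. Nonconvexity is not its source either.

\begin{theorem}\label{thm:convex}
There are $c>0$ and a deterministic polynomial-time map from formulas $\varphi$ to convex instances $\Theta$, sample sizes $n$, and numbers $\kappa$ such that $V(\Theta)$ and $V_n(\Theta)$ are at most $\kappa$ if $\varphi$ is false, and at least $\kappa+N^c$ if $\varphi$ is true.
\end{theorem}

For the models in Theorem~\ref{thm:convex}, the likelihood is log-concave and maximum likelihood is a convex quadratic program.

\subsection{A Matching Upper Bound}

A \emph{simulated game} is given by a circuit that maps a parameter $g$ and a uniformly random seed to data $O$ and a target $\mu\in[-\rho,\rho]^k$, both written in binary. The parameter ranges over a nonempty set $\mathcal G$ of input strings that is decidable in polynomial space. The value of the game is $\inf_T\max_{g\in\mathcal G}\E_g\|T(O)-\mu\|^2$. Taking $g$ to be the weights of a generator, $O=(D,x_0)$, and $\mu=\mu_P(x_0)$ gives the finite-precision version of the standardized game in \cite{LCS}, with an unrestricted Predictor.

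\begin{theorem}\label{thm:upper}
The value of a simulated game can be computed within $\eta$ in space polynomial in the input length, $\rho$, and $1/\eta$. An estimator whose maximal risk is within $\eta$ of the value can be evaluated in the same space. These statements also hold for $V(\Theta)$ and $V_n(\Theta)$.
\end{theorem}

Thus, given a polytope $\Theta$ and a number $\kappa$, distinguishing $V(\Theta)\le\kappa$ from $V(\Theta)\ge\kappa+1$ is $\PSPACE$-complete. The same is true of $V_n(\Theta)$.

\section{Consequences for AMC Meta-Learning}\label{sec:amc}

$\NP$-hardness would suggest that good strategies are hard to find. $\PSPACE$-hardness implies that they can also be too long to write down.

A \emph{generator} is a Boolean circuit that maps uniform bits to rational points of $\Theta$. A \emph{circuit estimator} is a Boolean circuit applied to finitely many digits of the data and, in regression, of $x_0$. These notions include finite-precision neural networks. We also allow both kinds of circuit to have oracle gates for a fixed language in $\PH$. With such gates, polynomial-size circuits can solve $\NP$ optimization problems and, by approximate counting \cite{Stock}, approximate posterior means under priors given by ordinary generators.

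\begin{theorem}\label{thm:succinct}
Suppose that $\PH\ne\PSPACE$. Consider either the normal means problem, with value $v=V(\Theta)$, or the model $\mathcal P_n(\Theta)$, with risks multiplied by $n$ and value $v=V_n(\Theta)$. There is $c>0$ such that, for every polynomial $S$ and every oracle in $\PH$, each of the following holds for infinitely many inputs.
\begin{enumerate}[(a),itemsep=0em]
\item Every generator of size at most $S(N)$ has Bayes risk at most $N^{-c}v-1$.
\item Every circuit estimator of size at most $S(N)$ has maximal risk at least $N^c(v+1)$.
\end{enumerate}
Each statement also holds for infinitely many convex instances, with the bounds replaced by $v-N^c$ and $v+N^c$, respectively.
\end{theorem}

It is noted in \cite{LCS} that a class $\Gamma$ of generator priors need not satisfy the hypotheses of their equilibrium theorem, and that their two-timescale training is expected to target a least favorable member of $\Gamma$. Part (a) shows that the distinction matters. Against an unrestricted Predictor, the best generator of polynomial size can miss the value of the game by a polynomial factor.

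Part (a) also limits the usual method of proving minimax lower bounds. An argument that lower bounds the Bayes risk of an efficiently samplable prior, whether by Le Cam's, Assouad's, or Fano's inequality or by any other means, cannot always give the correct order.

\section{Proposed Class of Models}\label{sec:models}

Fix a formula $\varphi$ and an integer constant $C\ge10$. Let $\lambda$ be a sufficiently large polynomial in the length of $\varphi$, exceeding a sufficiently large constant that depends on $C$. A quantity is \emph{negligible} if it is $O(e^{-c\lambda})$ for some $c>0$. All dimensions and radii below are polynomial in $\lambda$, so events of negligible probability have a negligible effect on risks.

\subsection{Transcripts and Codes}

Set $q=2^\lambda$ and $L=8\lambda^2$. Run the $\lambda$-round interactive proof \ref{F:ip} of Appendix~\ref{app:review} over the field with $q^{8\lambda}$ elements. Write each challenge as $8\lambda$ digits in $\mathbb F_q$, and regard each digit as a separate move. A transcript then has the form
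\[
(g_1,u_1,\ldots,g_L,u_L),\qquad u_j\in\mathbb F_q,
\]
where $g_j$ is the prover's message if $u_j$ begins a challenge, and is a string of zeros otherwise. Put $g_{L+1}=0$. Each pair $(u_j,g_{j+1})$ is written with the same number $\ell=O(\lambda^3)$ of bits. A transcript of this form is \emph{valid} if the verifier accepts it.

For each $K$, \ref{F:code} supplies an efficiently computable code $c_K$ that maps $\{0,1\}^K$ to unit vectors with rational entries of equal magnitude, such that
\begin{equation}\label{eq:orth}
|\langle c_K(x),c_K(x')\rangle|\le K^{-2}\qquad(x\ne x').
\end{equation}
Write $t_K=(2K\log 2)^{1/2}$. This is the amplitude at which the code becomes decodable in standard Gaussian noise.

Let $\psi(\beta)=\sum_{j=1}^L(1-\beta)^j$. This is the expected number of successes before the first failure in $L$ independent trials with failure probability $\beta$. It is decreasing and $L^2$-Lipschitz on $[0,1]$. Set
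\begin{gather*}
K=\lambda^{24},\qquad \delta=t_K^{-1/2}\le\lambda^{-6},\qquad \beta_0=\frac1{4L},\qquad\gamma=\frac1{100\lambda},\\
m=100\lambda^C,\qquad k=\gamma m=\lambda^{C-1},\qquad d=\lceil m(\psi(\beta_0)+3\gamma)\rceil .
\end{gather*}
By bisection, compute a rational amplitude $a=t_K+O(\sqrt{\log\lambda})$ with
\begin{equation}\label{eq:amp}
|\Phi(t_K-a)-\beta_0|\le\delta .
\end{equation}
Fix distinct points $\alpha_1,\ldots,\alpha_k$ and $\alpha_{ij}$, $i\le m$, $j\le L$, in $\mathbb F_q$.

\subsection{Encoding a Secret in a Normal Mean}

An \emph{encoding} of a secret $z\in\{0,1\}^k$ consists of the following choices, all made by Nature.
\begin{enumerate}[label=E\arabic*.,itemsep=0em]
\item A polynomial $f$ over $\mathbb F_q$ of degree less than $d$, with $f(\alpha_l)=z_l$ for $l\le k$.
\item Valid transcripts $(g_{i1},u_{i1},\ldots,g_{iL},u_{iL})$ for $i\le m$.
\item Strings $x_{ij}\in\{0,1\}^K$ and matrices $H_{ij}\in\mathbb F_2^{L\ell\times K}$ for $i\le m$ and $j\le L$.
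\end{enumerate}
The \emph{key} $h_{ij}=H_{ij}x_{ij}$ is cut into blocks $h_{ij}[1],\ldots,h_{ij}[L]$ of $\ell$ bits. The mean vector of the encoding has two parts. The \emph{code blocks} are the vectors $a\,c_K(x_{ij})$. The \emph{public block} is $\lambda$ times the binary string that lists all $g_{i1}$, all $H_{ij}$, and, for every $(i,j)$,
\begin{align}
&(u_{ij},g_{i,j+1})\oplus h_{i1}[j]\oplus\cdots\oplus h_{ij}[j],\label{eq:cipher}\\
&f(\alpha_{ij})+u_{ij}.\label{eq:share}
\end{align}
The \emph{observation} is this mean vector plus standard Gaussian noise.

A Predictor who decodes the first $J$ code blocks of copy $i$ can read transcript $i$ through $g_{i,J+1}$, and so obtains $J$ values of $f$. Guessing the next digit yields one more value. The degree $d$ is chosen so that these guesses decide whether the secret can be recovered.

\begin{theorem}\label{thm:secret}
\begin{enumerate}[(a),itemsep=0em]
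\item If $\varphi$ is false, there is a decoder that, for every $z$ and every encoding of $z$, recovers $z$ from the observation except with negligible probability.
\item If $\varphi$ is true, each $z$ has a random encoding such that the laws of the observation under any two secrets are within negligible TV distance.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Lemmas}

The first lemma shows that transcripts for a false formula are predictable.

\begin{lemma}\label{lem:guess}
If $\varphi$ is false, there is a rule that maps each prefix $(g_1,u_1,\ldots,g_j)$ to a guess of $u_j$ or to an abstention, and that makes at least $7\lambda$ right guesses and at most $\lambda$ wrong guesses on every valid transcript.
\end{lemma}
\begin{proof}
Within each round, keep the list of bad challenges from \ref{F:ip} that agree with the digits seen so far. Guess when the list is nonempty and all its members have the same next digit, and abstain otherwise. A wrong guess empties the list, so each of the $\lambda$ rounds has at most one wrong guess.

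In some round the actual challenge is bad. During that round the list is never empty, no guess is wrong, and each abstention is followed by the removal of a member. Since the list starts with at most $\lambda$ members, at least $7\lambda$ of the $8\lambda$ digits are guessed correctly.
\end{proof}

The next lemma shows that a code block behaves like an erasure channel. Outside a narrow window, its content is either decodable or has very small posterior probability.

\begin{lemma}\label{lem:erasure}
Let $K$ be any sufficiently large integer, and put $t=t_K$ and $\delta=t^{-1/2}$. Let $a\in[t/2,2t]$ and $y=a\,c_K(x)+W$.
\begin{enumerate}[(a),itemsep=0em]
\item For fixed $x$ and any set $\mathcal S$ of at most $2^{K'}$ strings,
\[
\Pr\Big\{\max_{x'\in\mathcal S\setminus\{x\}}\langle y,c_K(x')\rangle\ge t_{K'}+\delta\Big\}\le e^{-t_{K'}\delta/2}.
\]
\item If $x$ is uniform and $\pi(\cdot\mid y)$ is its posterior, then
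\[
\Pr\big\{\pi(x\mid y)\le e^{-\sqrt t/2}\big\}\ge\Phi(t-a-2\delta)-\delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\epsilon=K^{-2}=O(t^{-4})$. By \eqref{eq:orth}, each score $\langle y,c_K(x')\rangle$ with $x'\ne x$ is normal with variance one and mean at most $a\epsilon\le\delta/2$ in absolute value. The union bound gives $2^{K'}\exp\{-(t_{K'}+\delta/2)^2/2\}$, which proves (a).

For (b), condition on $x$. The standard normal variables $\langle W,c_K(x')\rangle$, $x'\ne x$, have correlations at most $\epsilon$. By Slepian's inequality, their maximum stochastically dominates $\sqrt{1-\epsilon}\,G+\sqrt\epsilon\,G_0$, where $G$ is the maximum of $2^K-1$ independent standard normals and $G_0$ is another independent standard normal. The usual lower bound on the normal tail and Chebyshev's inequality give
\begin{align*}
\Pr(G<t-\delta/2)&\le\exp\{-(2^K-1)\Phi(\delta/2-t)\}\le\exp\{-\Omega(e^{t\delta/4}/t)\}\le\delta/2,\\
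\Pr(\sqrt\epsilon\,G_0<-\delta/4)&\le16\epsilon/\delta^2\le\delta/2 .
\end{align*}
Also $(t+a)\epsilon\le\delta/4$. Hence, with probability at least $1-\delta$, some $x'\ne x$ has score at least $t-\delta$. The score of $x$ is $N(a,1)$, so it is at most $t-2\delta$ with probability $\Phi(t-a-2\delta)$. Posterior probabilities are proportional to $\exp\{a\langle y,c_K(\cdot)\rangle\}$. When both events occur, we therefore have $\pi(x\mid y)\le e^{-a\delta}\le e^{-\sqrt t/2}$.
\end{proof}

The last lemma transfers risks from normal means to regression. Let $\Theta^{\rm sym}$ be the set of all coordinate permutations of members of $\Theta$.

\begin{lemma}\label{lem:transfer}
There is an absolute constant $C_1$ such that, if $\Theta$ lies in the centered ball of radius $\varrho\ge1$ in $\mathbb R^p$ and $n\ge(2p\varrho)^{C_1}$, then
\[
|V_n(\Theta)-V(\Theta)|\le1,\qquad V_n(\Theta)\le V_n^{\rm inv}(\Theta)\le V(\Theta^{\rm sym})+2 .
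\]
\end{lemma}
\begin{proof}
Here $\lesssim$ hides a fixed polynomial in $p$ and $\varrho$. Let $\mathbf X$ be the design matrix and $\mathbf e$ the vector of errors. In $\mathcal P_n(\Theta)$, projecting a prediction function onto the linear functions in $L^2(P_X)$ does not increase its loss. So $V_n(\Theta)$ is the minimax risk for estimating $\theta$. The design and the least squares estimate are jointly sufficient. Given $\mathbf X$, that estimate is $N(\theta,\hat\Sigma^{-1})$, where $\hat\Sigma=\mathbf X^\top\mathbf X/n$. Its TV distance from $N(\theta,I)$ is $O(\|\hat\Sigma-I\|_F)$, which has expectation $O(p/\sqrt n)$. The law of $\mathbf X$ does not involve $\theta$, and randomization does not help under a convex loss. This proves the first claim. The inequality $V_n\le V_n^{\rm inv}$ follows from inclusion of the models.

For the remaining inequality, let $U_j$ be $\sqrt n$ times the sample correlation of feature $j$ with the outcome. We use a predictor of the form
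\[
x_0\mapsto\bar y+\frac{s_y}{\sqrt n}\sum_{j=1}^p\hat\theta_j(U)\frac{x_{0j}-\bar x_j}{s_j},
\]
where $s_y,s_j$ are sample standard deviations. Its standardized risk is unchanged by shifts and rescalings, so it suffices to bound that risk on $\mathcal P_n(\Theta^{\rm sym})$.

There, $W=\mathbf X^\top\mathbf e/\|\mathbf e\|$ is exactly $N(0,I)$. The sample means, the sample covariances, and $\|\mathbf e\|^2/n$ all have root mean square error $\lesssim n^{-1/2}$. Hence $\E\min\{1,\|U-\theta-W\|\}\lesssim n^{-1/2}$. If $W'$ is an independent standard normal vector, the TV distance of $U+n^{-1/4}W'$ from $N(\theta,(1+n^{-1/2})I)$, and so from $N(\theta,I)$, is therefore $\lesssim n^{-1/4}$.

Apply to $U+n^{-1/4}W'$ an estimator that is bounded by $\varrho$ and has maximal risk at most $V(\Theta^{\rm sym})+1/2$. Average over $W'$ to obtain $\hat\theta(U)$. With $\Lambda={\rm diag}(s_y/s_j)$, the rescaled prediction risk is
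\[
\E\|\Lambda\hat\theta-\theta\|^2+\E\big(\sqrt n\,\bar y-\bar x^\top\Lambda\hat\theta\big)^2 .
\]
Chi-square moments give $\E\|\Lambda-I\|_F^2\lesssim 1/n$ and $\E(\bar x^\top\Lambda\hat\theta)^2\lesssim1/n$, while $n\E\bar y^2\le1+\varrho^2/n$. The display thus exceeds $V(\Theta^{\rm sym})+3/2$ by $\lesssim n^{-1/4}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:sparse} through \ref{thm:secret}}

We begin with Theorem~\ref{thm:secret}, on which the hardness results rest.

\subsubsection{Proof of Theorem~\ref{thm:secret}}

\begin{proof}[Proof of part (a)]
Fix any encoding. Rounding recovers the public block except with negligible probability. Decode a code block as $x$ if $x$ is the only string with score at least $t_K+\delta$, and declare it erased if there is no unique such string. By Lemma~\ref{lem:erasure}(a), the probability that any wrong string in any block reaches this score is negligible. Outside these two events, a block is erased exactly when the score of its true string is below $t_K+\delta$. The latter events are independent across blocks and, whatever the encoding, have probability
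\[
\beta_1=\Phi(t_K+\delta-a),\qquad|\beta_1-\beta_0|\le2\delta .
\]

Let $J_i\in\{0,\ldots,L\}$ count the blocks of copy $i$ before the first such event. The decoder computes the first $J_i$ keys, reads $(g_{i1},u_{i1},\ldots,u_{iJ_i},g_{i,J_i+1})$ from \eqref{eq:cipher}, and obtains $f(\alpha_{ij})$ for $j\le J_i$ from \eqref{eq:share}. If $J_i<L$, it applies Lemma~\ref{lem:guess}. Unless the rule abstains, it subtracts the guessed digit from \eqref{eq:share} and reports the result as $f(\alpha_{i,J_i+1})$.

Let $S_i\in[-1,L]$ be the number of right values minus the number of wrong values produced in this way from copy $i$. It is a function of $J_i$, so the $S_i$ are independent. For $1\le j\le L$,
\[
\Pr(J_i=j-1)=(1-\beta_1)^{j-1}\beta_1\in[\beta_1/2,\beta_1].
\]
We have $L^2\delta=O(\lambda^{-2})=o(\gamma)$ and $\frac52\lambda\beta_1\ge2\lambda\beta_0\ge6\gamma$. Lemma~\ref{lem:guess} therefore gives
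\[
\E S_i\ge\psi(\beta_1)+\tfrac72\lambda\beta_1-\lambda\beta_1\ge\psi(\beta_0)+5\gamma .
\]
Since $d\le m(\psi(\beta_0)+4\gamma)$ and $m\gamma^2/(L+1)^2\ge\lambda$, Hoeffding's inequality shows that $\sum_iS_i\ge d$ except with negligible probability.

Suppose that $n_+$ reported values are right and $n_-$ are wrong, with $n_+-n_-\ge d$. A polynomial other than $f$ of degree less than $d$ matches at most $d-1+n_-<n_+$ of them. The polynomial with the most matches is therefore $f$, and it determines $z$.
\end{proof}

\begin{proof}[Proof of part (b)]
Make the following choices independently. Draw $f$ uniformly subject to E1. Draw all $u_{ij}$, $x_{ij}$, and $H_{ij}$ uniformly. Let the honest prover supply the messages, so that $g_{ij}$ is a function of $u_{i1},\ldots,u_{i,j-1}$. We may give the Predictor the public block without noise.

Consider one code block, with string $x$, matrix $H$, and noisy value $y$. Call it \emph{hidden} if $\pi(x\mid y)\le e^{-\sqrt{t_K}/2}$, where the posterior uses $y$ alone. By Lemma~\ref{lem:erasure}(b) and \eqref{eq:amp}, blocks are hidden independently with a common probability $\beta_2\ge\beta_0-3\delta$. As $L\ell=O(\lambda^5)$ and $\sqrt{t_K}\ge\lambda^6$, the posterior probability of a hidden string is at most $2^{-L\ell-2\lambda}$.

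For fixed $y$, let $\nu$ be the restriction of $\pi(\cdot\mid y)$ to hidden strings, and let $|\nu|\le1$ be its mass. Two distinct strings have the same image under $H$ with probability $2^{-L\ell}$. Cauchy--Schwarz then gives the leftover hash bound
\[
\E_H\sum_h\big|\nu\{x:Hx=h\}-2^{-L\ell}|\nu|\big|\le\Big(2^{L\ell}\sum_x\nu(x)^2\Big)^{1/2}\le2^{-\lambda}.
\]
Thus, replacing the key of a hidden block by an independent uniform string changes the joint law of the hidden indicator, $y$, $H$, and the key by at most $2^{-\lambda}$ in TV. These quadruples are independent across blocks and independent of $f$ and the transcripts. The observation depends on $x$ only through its quadruple. We may therefore make the replacement in every hidden block, at negligible total cost.

Now condition on all hidden indicators, all noisy code blocks, all $H_{ij}$, and the keys of the blocks that are not hidden. Their law does not depend on $z$. Let $J_i$ count the blocks of copy $i$ before its first hidden block.

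For $j>J_i$, the string \eqref{eq:cipher} is masked by $h_{i,J_i+1}[j]$, which is uniform and used nowhere else. These strings are independent uniform noise and can be discarded. The remaining strings \eqref{eq:cipher} depend only on the digits $u_{ij}$ with $j\le J_i$. Consequently, for $j>J_i$, the digit $u_{ij}$ now appears only in \eqref{eq:share}, which makes that entry independent uniform noise as well.

What remains depends on $f$ only through its values at $\sum_iJ_i$ of the points $\alpha_{ij}$. If $\sum_iJ_i\le d-k$, interpolation shows that these values are independent and uniform for every $z$. Finally,
\[
\E J_i=\psi(\beta_2)\le\psi(\beta_0)+\gamma,\qquad d-k\ge m(\psi(\beta_0)+2\gamma).
\]
By Hoeffding's inequality, $\sum_iJ_i>d-k$ has negligible probability.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sparse}}

We first make the $k$ secret bits worth nearly $k^2$ in squared error. Put $K_*=k^2/\lambda^2=\lambda^{2C-4}$, and choose a rational $a_*$ within $1/100$ of $t_{K_*}$. Let $\Theta_0$ consist of the vectors obtained by choosing $x_*\in\{0,1\}^{K_*}$, choosing an encoding of its first $k$ bits, and appending $a_*c_{K_*}(x_*)$ to the mean vector of that encoding.

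Each coordinate of such a vector is an affine function of one bit, and a polynomial-size circuit computes these bits from Nature's choices. Add a public bit that equals one. On choices that violate E1--E3, let the circuit output only zeros, and add the corresponding vector to $\Theta_0$. The Predictor recognizes this extra vector from the new bit, except with negligible probability.

\begin{lemma}\label{lem:gap}
If $\varphi$ is false, then $V(\Theta_0)=O(\lambda^{C+26})$. If $\varphi$ is true, some prior on $\Theta_0$ has Bayes risk at least $\lambda^{2C-4}/2$.
\end{lemma}
\begin{proof}
Suppose that $\varphi$ is false. Recover the public block and, by Theorem~\ref{thm:secret}(a), the first $k$ bits of $x_*$. Among the $2^{K_*-k}$ strings with this prefix, choose the one with the largest score in the last block. We have
\[
t_{K_*}-t_{K_*-k}\ge\frac{k\log2}{t_{K_*}}=\lambda\sqrt{(\log 2)/2}.
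\]
So, except with negligible probability, the true score exceeds $t_{K_*-k}+1$ and, by Lemma~\ref{lem:erasure}(a), no competing score does. The last block is then known exactly. Estimate all other code blocks by zero. Up to a negligible term, the risk is at most $mLa^2=O(\lambda^{C+26})$.

Suppose that $\varphi$ is true. Draw $x_*$ uniformly and encode its prefix as in Theorem~\ref{thm:secret}(b). Up to negligible TV, all data other than the last noisy block $y_*$ are independent of $(x_*,y_*)$. By \eqref{eq:orth},
\[
\E\big\|\E[c_{K_*}(x_*)\mid y_*]\big\|^2\le K_*^{-2}+\E\sum_x\pi(x\mid y_*)^2=K_*^{-2}+\E\,\pi(x_*\mid y_*).
\]
Lemma~\ref{lem:erasure}(b) and $\Phi(-1/100)>0.49$ bound the right side by $0.52$. Up to a negligible term, the Bayes risk for the last block alone is at least $0.48a_*^2>0.6K_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
It remains to put $\Theta_0$ in the form \eqref{eq:instance}. Translate its $j$th coordinate by $j\Delta$, where $\Delta$ is a polynomially large integer. We choose $\Delta$ so that the intervals spanned by the coordinates are at distance at least $2\lambda$ from one another and from zero. This does not change any risk bound.

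Write the circuit with NAND gates and introduce a variable $\xi_i\in[0,1]$ for each of its $G$ wires. For a gate with inputs $i,j$ and output $l$, impose
\[
\xi_l\ge1-\xi_i,\qquad\xi_l\ge1-\xi_j,\qquad\xi_l\le2-\xi_i-\xi_j .
\]
If $Q$ is the resulting polytope, then
\begin{equation}\label{eq:ip}
\Theta_0=\{F(\xi):\xi\in Q\cap\{0,1\}^G\}
\end{equation}
for an explicit affine map $F$ into $\mathbb R^{p_0}$. No coordinate of $F$ vanishes on $[0,1]^G$. Define
\[
\Theta=\big\{\theta=(F(\xi),\,2^{-\lambda}\xi,\,2^{-\lambda}(1-\xi)):\ \xi\in Q,\ \|\theta\|_0\le p_0+G\big\}.
\]
This is an instance, because $\xi$ is a linear function of $\theta$. Each pair $(\xi_i,1-\xi_i)$ has a nonzero entry, so the sparsity constraint holds exactly when $\xi$ is binary.

The last $2G$ coordinates have negligible norm, and their noisy values are within negligible TV of pure noise. Hence $V(\Theta)\ge V(\Theta_0)-1$. Moreover, the translations identify the first $p_0$ coordinates after any permutation, except with negligible probability. Hence $V(\Theta)\le V(\Theta^{\rm sym})\le V(\Theta_0)+1$.

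Choose a polynomially large $n$ as in Lemma~\ref{lem:transfer}. Then $V(\Theta)$, $V_n(\Theta)$, and $V_n^{\rm inv}(\Theta)$ are all within $3$ of $V(\Theta_0)$. Take $\kappa=\lambda^{C+27}$, with $C$ so large that $2C-5\ge(2-\varepsilon)(C+27)$. Lemma~\ref{lem:gap} gives (a) and (b). The construction takes time polynomial in $\lambda$, so $\kappa\ge N^c$ for some $c>0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:convex}}

We replace the sparsity constraint by a reward for choosing binary $\xi$. The reward comes from many coordinates that are too weak to estimate.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Use \eqref{eq:ip} with $C=40$. Let the polynomially large integer $\varrho$ bound both $\|F\|$ on $[0,1]^G$ and the Lipschitz constant of $F$ from $\ell_1$ to $\ell_2$. Put $B=8\varrho^3$ and $\tau=1/(100\varrho^2BG)$. Let $\Theta$ be the polytope of all $(F(\xi),2^{-\lambda}\xi,\zeta,\zeta')$ with $\xi\in Q$ and
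\[
|\zeta_{il}|\le\tau\xi_i,\qquad|\zeta'_{il}|\le\tau(1-\xi_i),\qquad i\le G,\quad l\le B\tau^{-2}.
\]
This is a convex instance of polynomial size.

For the upper bound, take an estimator $T$ for $\Theta_0$ with $\|T\|\le\varrho$ and maximal risk at most $V(\Theta_0)+1$. Apply it to the first block, and estimate all other coordinates by zero. Let $\xi^\circ$ be a nearest binary vector to $\xi$, and put $\omega=\|\xi-\xi^\circ\|_1$. The loss on $(\zeta,\zeta')$ is at most
\[
B\sum_i\{\xi_i^2+(1-\xi_i)^2\}\le BG-B\omega .
\]
If $\omega<1/2$, then $\xi^\circ\in Q$, since the inequalities defining $Q$ have integer coefficients of absolute value at most two. The risk of $T$ is $6\varrho^2$-Lipschitz in the mean on the ball of radius $\varrho$. Its risk at $F(\xi)$ is therefore at most $V(\Theta_0)+1+6\varrho^3\omega$. If $\omega\ge1/2$, its risk is at most $4\varrho^2\le B\omega$. The two cases together give
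\[
V(\Theta)\le BG+V(\Theta_0)+2 .
\]

For the lower bound, suppose that $\varphi$ is true. Draw a binary $\xi$ according to the prior in Lemma~\ref{lem:gap}. Exactly $BG\tau^{-2}$ coordinates of $(\zeta,\zeta')$ are allowed to be nonzero. Set them independently and uniformly to $\pm\tau$. Even when $\xi$ is known, each has Bayes risk
\[
\tau^2\{1-\E\tanh^2(\tau(\tau+W_1))\}\ge\tau^2-2\tau^4,
\]
so together they contribute at least $BG-1$. Given $\xi$, the chi-square divergence of their noisy values from pure noise is
\[
\cosh(\tau^2)^{BG\tau^{-2}}-1\le BG\tau^2 .
\]
They therefore reduce the Bayes risk for $F(\xi)$ by at most $4\varrho^2\tau\sqrt{BG}<1/2$. The block $2^{-\lambda}\xi$ has a negligible effect. Hence $V(\Theta)\ge BG+\lambda^{2C-4}/2-2$.

Thus $V(\Theta)-BG$ is at most $O(\lambda^{66})$ when $\varphi$ is false, and at least $\lambda^{76}/2-2$ when $\varphi$ is true. Take $\kappa=BG+\lambda^{67}$ and apply Lemma~\ref{lem:transfer}.
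\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We run multiplicative weights, recomputing the weights whenever they are needed. Rescale the loss by a power of two so that it lies in $[0,1]$, and let $\eta\le1/2$ be a power of two. Write $R(T,g)$ for the risk and $v$ for the value. Define recursively
\[
w_t(g)=\prod_{j<t}\{1+\eta R(T_j,g)\}.
\]
Let $T_t$ be the posterior mean under the prior proportional to $w_t$, rounded to a dyadic grid fine enough that its average risk under that prior is at most $v+\eta$. Then
\[
\sum_gw_{t+1}(g)\le\{1+\eta(v+\eta)\}\sum_gw_t(g).
\]
Using $\log(1+x)\ge x-x^2$ for $x\ge0$, we obtain, for every $g$,
\[
\frac1S\sum_{t\le S}R(T_t,g)\le v+2\eta+\frac{\log|\mathcal G|}{\eta S}.
\]
For a polynomially large $S$, the average of $T_1,\ldots,T_S$ therefore has maximal risk in $[v,v+3\eta]$.

To evaluate $T_t$ at one data value, loop over parameters and seeds, calling $T_j$ for $j<t$ as needed. All sums are of dyadic rationals with polynomially many bits. The recursion has depth at most $S$ and uses polynomial space at each level. Further loops compute the maximal risk of the average.

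For $V$ and $V_n$, the target is $\theta$. Replace $\Theta$ by the points of a fine grid that lie within one mesh width of it in the maximum norm. Membership in this set is in $\NP$: guess the support and solve a linear program. Truncate the data at a polynomially large level and round them to the same grid. The Gaussian densities have gradients of polynomially bounded $L^1$ norm, both in the data and in $\theta$. With an inverse-polynomial mesh, adding uniform noise within each grid cell therefore reconstructs the original experiment to any prescribed inverse-polynomial TV accuracy. A polynomial-size circuit samples the rounded data to the same accuracy. This reduces both problems to simulated games.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:succinct}}

\begin{proof}
Two quantities can be estimated within $1$, with bounded error probability, in polynomial time with a $\PH$ oracle.

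The first is the Bayes risk of a given generator. It equals $\frac12\E\|\theta-\theta'\|^2$, where $\theta$ generates the data and $\theta'$ is an independent draw from the posterior given those data. Discretize the data as in the preceding proof. A posterior draw then comes from a uniform preimage of the data under the sampling circuit, which \ref{F:sample} provides.

The second is the risk of a given circuit estimator at a given $\theta$. Clip its output to $[-\rho,\rho]^p$ or, in regression, to $\pm\rho\|x_0\|_1/\sqrt n$. This does not increase the loss, and it makes the variance of the loss polynomially bounded. Monte Carlo then suffices.

Apply Theorem~\ref{thm:sparse} with $\varepsilon=1/2$, and choose $c>0$ so that $N^c\le\sqrt\kappa/4$. Suppose that (a) holds for only finitely many inputs. For all sufficiently long true formulas, some generator of size at most $S(N)$ then has Bayes risk at least $4\kappa-1$. For false formulas, every generator has Bayes risk at most $\kappa$. We can decide $\varphi$ by existentially guessing a circuit, universally checking that its outputs lie in $\Theta$, and estimating its Bayes risk. By \ref{F:sample}, this is a $\PH$ computation, contrary to $\PH\ne\PSPACE$.

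Suppose that (b) holds for only finitely many inputs. For all sufficiently long false formulas, some circuit estimator of size at most $S(N)$ then has maximal risk at most $\kappa^{3/2}/2$. For true formulas, every estimator has maximal risk at least $\kappa^{3/2}$. Guess the circuit, quantify universally over $\theta\in\Theta$, and estimate the risk. The points of $\Theta$ have polynomial bit length, so this is again a $\PH$ computation.

For convex instances, use Theorem~\ref{thm:convex} in the same two arguments, with a smaller exponent $c$. In the second argument it suffices to quantify over convex combinations of $p+1$ vertices with weights of polynomial bit length, because the risk of a clipped estimator has a polynomially bounded Lipschitz constant in $\theta$.
\end{proof}

\section{Extensions and Discussion}\label{sec:ext}

For hypothesis testing, the construction gives an essentially maximal gap. Let the null and the alternative consist of the mean vectors of all encodings of $0^k$ and $1^k$, respectively. By Theorem~\ref{thm:secret}, it is $\PSPACE$-hard to distinguish the case in which some test has negligible error probabilities from the case in which no test has more than a negligible advantage over guessing. Estimating the first secret bit gives a simulated game whose value is either negligible or nearly $1/4$.

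The results have three limitations. First, they concern the worst case over constraint sets. They do not imply that AMC fails on a particular model, such as the $\ell_1$-constrained sparse model studied in \cite{LCS}. They show that a guarantee of near-minimaxity at polynomial size must use more than Gaussianity, convexity, or invariance alone. Second, Theorem~\ref{thm:succinct} is conditional. Some assumption is necessary: if $\PSPACE$ had polynomial-size circuits, Theorem~\ref{thm:upper} would give polynomial-size estimators with maximal risk at most $v+1$. Third, the gap in Theorem~\ref{thm:convex} is large in absolute terms but is an inverse-polynomial fraction of the risk. We do not know whether approximation within a constant factor remains $\PSPACE$-hard for convex polytopes.

\appendix
\section{Review of results from complexity theory}\label{app:review}

\begin{enumerate}[label=F\arabic*.,ref=F\arabic*]
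\item\label{F:ip} \textit{Interactive proofs} \cite{Shamir,Shen}. Let $\lambda$ be at least a fixed polynomial in the length of $\varphi$, and let $\mathbb F$ be a finite field. There is a $\lambda$-round protocol in each round of which the prover sends a univariate polynomial of degree at most $\lambda$ and the verifier replies with a challenge in $\mathbb F$. Acceptance is decided in time polynomial in $\lambda$ and $\log|\mathbb F|$.

If $\varphi$ is true, a deterministic prover is accepted for every sequence of challenges. If $\varphi$ is false, each partial transcript ending in a prover message determines a set of at most $\lambda$ \emph{bad} challenges, and every accepting transcript contains a bad challenge. This is the usual soundness argument. The bad challenges are the roots of the difference between the polynomial sent and the correct polynomial, when these differ, and only such a challenge can turn a false claim into a true one. Dummy rounds bring the number of rounds to $\lambda$. The fields of characteristic two that we use can be constructed in deterministic polynomial time \cite{Shoup}.

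\item\label{F:code} \textit{Small-bias codes} \cite{AGHP}. Given $K$ and $\epsilon$, one can construct, in time polynomial in $K/\epsilon$, a binary linear code of dimension $K$ and length $M=O(K^2/\epsilon^2)$, with $M$ a power of four, whose nonzero words have relative weight in $[(1-\epsilon)/2,(1+\epsilon)/2]$. Taking $\epsilon=K^{-2}$ and mapping bits to $\pm M^{-1/2}$ gives \eqref{eq:orth}.

\item\label{F:sample} \textit{Sampling with an oracle} \cite{JVV,Laut}. Given a circuit and one of its output values, a preimage that is uniform up to exponentially small TV error can be drawn in randomized polynomial time with an $\NP$ oracle. This statement relativizes. Moreover, any promise problem solvable with bounded error in randomized polynomial time with a $\PH$ oracle is solved by a language in $\PH$.
\end{enumerate}

\end{document}
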